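# EXACT RECOVERY THRESHOLDS FOR BINARY LEAST SQUARES AND A REVERSIBLE VARIANT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary least squares (BLS) is a greedy method for recovering a $K$-sparse 0–1 signal from $y=Ax+w$ with $\|w\|_2\le\epsilon$. Its known coherence and restricted isometry guarantees are sufficient conditions. For every $K\ge2$, we give conditions that are necessary and sufficient, noise level included, for success in the worst case over matrices, signals, noise and ties. (1) The threshold for the mutual coherence exceeds $0.82/(2K-1)$ however unequal the column norms are, whereas the earlier bound tends to zero as their ratio grows. (2) The threshold for the restricted isometry constant $\delta_{K+1}$ is $2K/\big(K-1+\sqrt{(K-1)^2+4K^3}\big)$. It rises to $1/\sqrt K$ for unit columns and $K\ge4$. We then allow BLS to undo a selection. The resulting algorithm succeeds if $\delta_L\le\delta<1/3$, for an explicit order $L\le 2K+2\sqrt{2K}+2$, and $\epsilon$ is below an explicit threshold. Both $1/3$ and this threshold are optimal for the algorithm when $K$ is large. For $\delta\le1/(3+\sqrt2)$ the threshold is $\sqrt{1-\delta}/2$, which no decoder can exceed under the same hypothesis.

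*Mathematics subject classification:* 94A12, 65F22, 65J22.

*Key words:* Binary sparse signal, Binary least squares, Mutual coherence, Restricted isometry property.

## 1. Introduction

Compressive sensing [2, 3] seeks a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries from the data

$$y=Ax+w,\qquad \|w\|_2\le\epsilon,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known. In group testing [5] and space shift keying [6], the nonzero entries all equal 1. Such an $x$ is called a binary $K$-sparse signal, and it is determined by its support $\Omega$.

Two greedy methods that exploit this structure are binary matching pursuit (BMP) [16] and binary least squares (BLS) [15]. Their analysis uses two quantities. The mutual coherence $\mu$ is the largest value of $|A_i^\top A_j|/(\|A_i\|_2\|A_j\|_2)$ over $i\ne j$. The restricted isometry constant (RIC) $\delta_s$ is the least $\delta$ such that

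$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{for all $s$-sparse }v.$$

Let the column norms of $A$ lie in $[\beta,\alpha]$. Wen [15, Theorems 3.1 and 3.2] proved that BLS finds $\Omega$ if

$$\mu<\frac{\beta^2}{(2K-1)\alpha^2},\qquad \epsilon<\frac{\beta^2-(2K-1)\alpha^2\mu}{2\alpha},\tag{1.2}$$

or if

$$\delta_{K+1}<\frac1{\sqrt{K+1}+1},\qquad \epsilon<\frac{1-(\sqrt{K+1}+1)\delta_{K+1}}2.\tag{1.3}$$

For columns of equal norm, $\sqrt{K+1}+1$ may be replaced by $\sqrt{K+1}$ in (1.3). More recently, Yang, Xu and Lai [18, Theorem 5.3] showed that an adaptation of BMP to unnormalized columns succeeds if

$$\mu<\frac{\beta}{(2K-1)\alpha},\qquad\epsilon<\frac{\beta-(2K-1)\alpha\mu}2.\tag{1.4}$$

Three questions were left open in [15]. Can (1.2) be improved? What is the optimal RIC bound for equal or normalized columns? Is there a greedy binary algorithm that works with $O(K\log n)$ measurements? We answer all three. Throughout, $2\le K<n$, and "necessary" refers to the worst case made precise in Definition 3.1. Our contributions are the following.

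- We find the exact coherence and noise thresholds of BLS (Theorem 3.1). In particular, BLS succeeds for every $\alpha$ if, with $\mu_0=0.82/(2K-1)$,
$$\mu<\mu_0,\qquad \epsilon<\beta\min\Big\{\frac12,\ \sqrt{\frac K{K+1}}\Big(1-\frac{\mu}{\mu_0}\Big)\Big\}.$$
The gain over the coherence bounds in (1.2) and (1.4) is unbounded as $\alpha/\beta\to\infty$.

- We find the exact RIC and noise thresholds of BLS, for arbitrary columns (Theorem 3.2) and for unit columns (Theorem 3.3). We also show that $1/\sqrt{K+1}$ is already optimal when $K\ge3$ and the columns are only assumed to have equal norm (Example 3.1).

- Since the RIC thresholds of BLS are of order $1/\sqrt K$, a constant bound requires a change of algorithm. We show that allowing removals is enough. Reversible BLS succeeds under $\delta_{2K}<1/3$ without noise. We also determine its noise threshold under an RIC hypothesis of order at most $2K+2\sqrt{2K}+2$, and show that both thresholds are sharp for large $K$ (Theorem 3.4). Consequently, $O(K\log(en/K))$ Gaussian measurements suffice with high probability when $\epsilon<1/\sqrt5$ (Corollary 3.3).

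Section 2 describes the two algorithms. Section 3 proves the recovery conditions and compares them with earlier ones. Section 4 concludes, and Appendix A derives a closed form stated in Theorem 3.3.

**Notation.** $A_i$ is the $i$-th column of $A$, $e_i$ is the $i$-th coordinate vector, and $\mathbf 1_k=e_1+\dots+e_k$. We set $c_i=\|A_i\|_2^2/2$, and $\delta_s=\delta_n$ for $s>n$.

## 2. The Algorithms

### 2.1. Binary least squares

Subtracting $A_i$ from a residual $r$ lowers $\|r\|_2^2$ by $2g_i$, where $g_i=A_i^\top r-c_i$. BLS subtracts the unused column with the largest score $g_i$. We use the stopping condition from the theorems of [15].

**Algorithm 2.1: BLS [15].** Input: $y$, $A$, $\epsilon$.

1. Set $r=y$ and $\Gamma=\emptyset$.
2. If $\|r\|_2\le\epsilon$ or no unused index remains, return $\Gamma$.
3. Choose $j\notin\Gamma$ maximizing $A_j^\top r-c_j$.
4. Add $j$ to $\Gamma$, replace $r$ by $r-A_j$, and go to step 2.

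### 2.2. Reversible binary least squares

A single wrong selection makes BLS fail. Reversible BLS (RBLS) uses the same criterion, but it may also change an entry from 1 back to 0.

**Algorithm 2.2: RBLS.** Input: $y$, $A$.

1. Set $r=y$ and $\hat x=0$.
2. Choose $j\in\{1,\dots,n\}$ maximizing $(1-2\hat x_j)A_j^\top r-c_j$.
3. If the maximum is at most 0, return $\hat x$.
4. Replace $r$ by $r-(1-2\hat x_j)A_j$, then replace $\hat x_j$ by $1-\hat x_j$, and go to step 2.

An iteration costs $O(mn)$ flops, as in BLS. The algorithm solves no least squares problem and needs neither $K$ nor $\epsilon$.

### 2.3. Comparison with existing algorithms

The flipping rule is not new. It is the principle of likelihood ascent search [13] and of bit-flipping decoders [11]. Single best replacement [12] and the forward-backward method [19] add and remove real coefficients. Gamarnik and Zadik [4] analyze a local search by swaps, with $O(K\log n)$ Gaussian measurements and Gaussian noise. Constant RIC bounds are also known for CoSaMP [10] and $\ell_1$-minimization [1], which apply to general sparse signals. Our contribution concerning RBLS is its sharp deterministic guarantee.

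## 3. Exact Conditions for Support Reconstruction

### 3.1. Reduction to symmetric Gram matrices

Our hypotheses on $A$ depend only on $G=A^\top A$. We consider three sets of positive semidefinite $n\times n$ matrices:

- $\mathcal C(\mu,\alpha,\beta)$: those with $\beta^2\le G_{ii}\le\alpha^2$ and $|G_{ij}|\le\mu\sqrt{G_{ii}G_{jj}}$ for $i\neq j$.
- $\mathcal R(\delta)$: those whose principal submatrices of order $K+1$ have all eigenvalues in $[1-\delta,1+\delta]$. This means $\delta_{K+1}\le\delta$.
- $\mathcal R_1(\delta)$: the members of $\mathcal R(\delta)$ with unit diagonal.

Each set is invariant under permutations of the indices. Each is also convex. For the first set, this holds because the geometric mean is concave.

**Definition 3.1.** For $\epsilon\ge0$, BLS is *exact on* $(\mathcal G,\epsilon)$ if it returns $\Omega$ for every $m$, every $A\in\mathbb R^{m\times n}$ with $A^\top A\in\mathcal G$, every binary $K$-sparse $x$, every $w$ with $\|w\|_2\le\epsilon$, and every way of breaking ties. It then performs $|\Omega|\le K$ iterations.

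Call $G$ *$k$-symmetric* if it is unchanged by permutations of the first $k$ indices. For $1\le k\le K$, put $u=\mathbf 1_k/k-e_{k+1}$ and

$$P=\mathbf 1_k^\top G\mathbf 1_k,\qquad D=u^\top Gu,\qquad N=u^\top G\mathbf 1_k-\frac1{2k}\sum_{i\le k}G_{ii}+\frac12G_{k+1,k+1}.$$

These quantities depend only on the leading block $B$ of $G$ of order $k+1$. For $k=1$ we have $N=D/2$.

The next lemma combines two familiar ideas. One is to average over the true support, as in the sharp analyses of orthogonal matching pursuit (OMP) [9, 17]. The other is to average a point of a convex set over a symmetry group. Together they give an equivalence.

**Lemma 3.1.** *Let $\mathcal G$ be a convex, permutation invariant set of positive semidefinite matrices. BLS is exact on $(\mathcal G,\epsilon)$ if and only if*

$$P>4\epsilon^2\quad\text{and}\quad N>\epsilon\sqrt D\tag{3.1}$$

*for every $1\le k\le K$ and every $k$-symmetric $G\in\mathcal G$.*

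*Proof.* Assume (3.1). Averaging any $G\in\mathcal G$ over the permutations of the first $k$ indices gives a $k$-symmetric member of $\mathcal G$ with the same $P$, $D$ and $N$. Hence (3.1) holds for all $G\in\mathcal G$.

Suppose that the current set satisfies $\Gamma\subsetneq\Omega$, and let $j\notin\Omega$. Relabel the indices so that $\Omega\setminus\Gamma=\{1,\dots,k\}$ and $j=k+1$. Then $r=A\mathbf 1_k+w$, so $\|r\|_2\ge\sqrt P-\epsilon>\epsilon$ and BLS does not stop. Moreover,

$$\frac1k\sum_{i\le k}g_i-g_{k+1}=N+(Au)^\top w\ge N-\epsilon\sqrt D>0.\tag{3.2}$$

Thus $j$ is not selected. By induction BLS reaches $\Gamma=\Omega$. At that point $r=w$, and it stops.

Conversely, let a $k$-symmetric $G$ violate (3.1). Take $A=G^{1/2}$ and $x=\mathbf 1_k$. If $P\le4\epsilon^2$, the noise $w=-Ax/2$ is admissible and BLS returns $\emptyset$.

If $N\le\epsilon\sqrt D$, take $w=-\epsilon Au/\|Au\|_2$, or $w=0$ if $Au=0$. The vectors $G\mathbf 1_k$ and $Gu$ are constant on $\{1,\dots,k\}$, so initially $g_1=\dots=g_k$. The identity in (3.2) gives $g_1-g_{k+1}=N-\epsilon\sqrt D\le0$. Therefore BLS either stops at once or can select an index outside $\Omega$, which it never discards. □

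If $N<\epsilon\sqrt D$, this failure occurs for every way of breaking ties.

### 3.2. Exact condition for BLS based on the mutual coherence of $A$

Define

$$f(\rho)=\frac{1+\rho^2}{2\rho\big((K-1)\rho+K\big)},\qquad \rho_K=\frac{K-1+\sqrt{K^2+(K-1)^2}}K.$$

The derivative $f'(\rho)$ has the sign of $K\rho^2-2(K-1)\rho-K$. So $f$ decreases on $[1,\rho_K]$ and increases afterwards, and $f(\rho_K)=1/(K\rho_K)$. Put

$$\mu^*=\min_{1\le\rho\le\alpha/\beta}f(\rho)=f\big(\min\{\alpha/\beta,\rho_K\}\big).$$

Since $\sqrt{K^2+(K-1)^2}\le(2K-1)/\sqrt2+1/2$, we have

$$\frac{0.82}{2K-1}<\frac{2(\sqrt2-1)}{2K-1}\le\frac1{K\rho_K}\le\mu^*\le f(1)=\frac1{2K-1}.\tag{3.3}$$

**Theorem 3.1.** *Let $0<\beta\le\alpha$ and $\mu\ge0$. BLS is exact on $(\mathcal C(\mu,\alpha,\beta),\epsilon)$ if and only if*

$$\mu<\mu^*\quad\text{and}\quad\epsilon<\beta\min\Big\{\frac12,\ \min_{1\le\rho\le\alpha/\beta}\phi(\rho)\Big\},\tag{3.4}$$

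*where*

$$\phi(\rho)=\frac{(1+\rho^2)\big(1-\mu/f(\rho)\big)}{2\sqrt{1-2\mu\rho+(1-(K-1)\mu)\rho^2/K}}.$$

*Proof.* For a $k$-symmetric $G\in\mathcal C(\mu,\alpha,\beta)$ and distinct $i,l\le k$, write

$$G_{ii}=a^2,\qquad G_{il}=pa^2,\qquad G_{i,k+1}=qab,\qquad G_{k+1,k+1}=b^2.$$

Here $a,b\in[\beta,\alpha]$ and $|p|,|q|\le\mu$. If $k=1$, the value of $p$ is irrelevant. Then $P=ka^2(1+(k-1)p)$, and

$$N=\frac{a^2+b^2}2+(k-1)pa^2-kqab,\qquad D=\frac{1+(k-1)p}k\,a^2-2qab+b^2.\tag{3.5}$$

Suppose that $|p|,|q|\le\mu'\le1/(2K-1)$. Then $k\mu'\le2/3$. By Gerschgorin's theorem, the matrix obtained by scaling $B$ to unit diagonal has all eigenvalues at least $1-k\mu'\ge1/3$. Hence $B$ is positive definite, and

$$D\ge\tfrac13\,(a^2/k+b^2)\ge\beta^2/3.\tag{3.6}$$

In particular, if also $\mu'\le\mu$, all such parameters are realized in the class by $\operatorname{diag}(B,\alpha^2I)$.

We first prove necessity. The choice $G=\beta^2I$ and $k=1$ shows that $\epsilon<\beta/2$ is needed. Next take $k=K$, $b=\beta$ and $a=\rho\beta$. If $\mu\ge\mu^*$, let $\rho$ minimize $f$ on $[1,\alpha/\beta]$ and take $-p=q=\mu^*$. Then $N=0$, which violates (3.1). If $\mu<\mu^*$, take $-p=q=\mu$. Then $N/\sqrt D=\beta\phi(\rho)$, so (3.1) requires $\epsilon<\beta\phi(\rho)$.

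Now assume (3.4). We have $P\ge k(1-(k-1)\mu)\beta^2\ge\beta^2>4\epsilon^2$, because $k(1-(k-1)\mu)-1=(k-1)(1-k\mu)\ge0$. It remains to show that $F=N-\epsilon\sqrt D$ is positive. We make three reductions.

*Step 1: the correlations.* By (3.6), $\epsilon<\sqrt D$ throughout the square $|p|,|q|\le\mu$. Hence

$$\partial_pF=(k-1)a^2\Big(1-\frac{\epsilon}{2k\sqrt D}\Big)\ge0,\qquad \partial_qF=-ab\Big(k-\frac\epsilon{\sqrt D}\Big)<0.$$

We may therefore take $p=-\mu$ and $q=\mu$. With $C=(1+\mu)a^2$, this gives

$$D=(b-\mu a)^2+C\,(1-k\mu)/k.\tag{3.7}$$

*Step 2: the sparsity.* Regard $k$ as a real variable in $[1,K]$. By (3.7), $D\ge C/(3k)$, and so

$$2DD''-(D')^2=\frac C{k^3}\Big(4D-\frac Ck\Big)>0.$$

Thus $\sqrt D$ is convex in $k$. Since $N$ is affine in $k$, the function $F$ is concave. At $k=1$ we have $N=D/2$ and $D\ge2(1-\mu)\beta^2>4\epsilon^2$, so $F>0$ there. It therefore suffices to treat $k=K$.

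*Step 3: the norms.* If $a\ge b$, then $N/\sqrt D=b\,\phi(a/b)\ge\beta\phi(a/b)>\epsilon$.

For $b\ge a$, we claim that $N/\sqrt D$ is nondecreasing in $b$. Its derivative has the sign of $(b-K\mu a)D-(b-\mu a)N$. By (3.7), this is at least $b-\mu a>0$ times

$$(b-K\mu a)(b-\mu a)-N=(b-a)\Big(\frac{a+b}2-\mu a\Big)+(K-2)\mu a^2+K\mu^2a^2\ge0.$$

The claim follows, and so $N/\sqrt D\ge a\phi(1)\ge\beta\phi(1)>\epsilon$. Lemma 3.1 completes the proof. □

For $\rho\ge1$, the expression under the square root in $\phi$ is at most $(1+1/K)\rho^2$, while $1+\rho^2\ge2\rho$. This yields a simpler condition.

**Corollary 3.1.** *BLS is exact on $(\mathcal C(\mu,\alpha,\beta),\epsilon)$ if $\mu<\mu^*$ and*

$$\epsilon<\beta\min\Big\{\frac12,\ \sqrt{\frac K{K+1}}\Big(1-\frac\mu{\mu^*}\Big)\Big\}.$$

By (3.3), one may replace $\mu^*$ here by $0.82/(2K-1)$, which removes $\alpha$ altogether.

### 3.3. Exact conditions for BLS based on the RIC of $A$

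Let $V=\operatorname{span}\{\mathbf 1_k,e_{k+1}\}\subseteq\mathbb R^{k+1}$. For $k\ge2$, a symmetric matrix $B$ of order $k+1$ is $k$-symmetric exactly when it maps $V$ into itself and acts on $V^\perp$ as a scalar $\nu$. It is the leading block of a member of $\mathcal R(\delta)$ exactly when its eigenvalues lie in $[1-\delta,1+\delta]$. For the "if" direction, use $\operatorname{diag}(B,I)$.

For $|t|\le\delta$, define

$$W_k(t)=\frac{\delta-t}2+\sqrt{k(\delta^2-t^2)},\qquad M(t)=1+t-\frac{K-1}K\,W_K(t).$$

**Theorem 3.2.** *Let $0\le\delta<1$. BLS is exact on $(\mathcal R(\delta),\epsilon)$ if and only if*

$$\delta<\delta^*:=\frac{2K}{K-1+\sqrt{(K-1)^2+4K^3}}\tag{3.8}$$

*and*

$$\epsilon<\min\Big\{\frac{\sqrt{1-\delta}}2,\ \sqrt{\frac K{K+1}}\ \min_{|t|\le\delta}\frac{M(t)}{\sqrt{1+t}}\Big\}.\tag{3.9}$$

*Proof.* Let $k\ge2$ and let $B$ be as above. Put $z=(1-\frac1{2k})\mathbf 1_k-\frac12e_{k+1}$. Since $\sum_{i\le k}B_{ii}=P/k+(k-1)\nu$, expansion gives

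$$N=u^\top Bz-\frac{k-1}{2k}\,\nu.$$

The vectors $v_1=\sqrt{k/(k+1)}\,u$ and $v_2=(\mathbf 1_k+e_{k+1})/\sqrt{k+1}$ form an orthonormal basis of $V$, and

$$\|u\|_2\,z=\frac{3k-1}{2k}\,v_1+\frac{k-1}{\sqrt k}\,v_2.$$

Write $Bv_1=(1+t)v_1-\zeta v_2$. Then $t^2+\zeta^2=\|(B-I)v_1\|_2^2\le\delta^2$, and $\nu\le1+\delta$. Consequently $D=(1+1/k)(1+t)$ and

$$N=1+t-\frac{k-1}k\Big(\frac{\nu-1-t}2+\sqrt k\,\zeta\Big)\ge1+t-\frac{k-1}k\,W_k(t).\tag{3.10}$$

Equality is attained for every $|t|\le\delta$. To see this, take $\nu=1+\delta$ and $\zeta=\sqrt{\delta^2-t^2}$, and let $B$ act on $V$, in the basis $v_1,v_2$, as

$$\begin{pmatrix}1+t&-\zeta\\-\zeta&1-t\end{pmatrix}.$$

This matrix has eigenvalues $1\pm\delta$.

The examples just constructed, with $k=K$, and the matrix $G=(1-\delta)I$, with $k=1$, show that (3.9) is necessary. Next,

$$M(t)=1-\frac{K-1}{2K}\,\delta+\frac{3K-1}{2K}\,t-\frac{K-1}{\sqrt K}\sqrt{\delta^2-t^2}.$$

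By the Cauchy–Schwarz inequality, its equality case, and the identity $(3K-1)^2+4K(K-1)^2=(K-1)^2+4K^3$, we obtain

$$\min_{|t|\le\delta}M(t)=1-\delta/\delta^*.\tag{3.11}$$

Since $\epsilon\ge0$, condition (3.9) implies (3.8), which is therefore necessary as well.

Conversely, assume (3.9). Then $P\ge k(1-\delta)>4\epsilon^2$. For $k=1$, we have $N=D/2$ and $D\ge2(1-\delta)>4\epsilon^2$, so (3.1) holds. For $2\le k\le K$, put

$$\eta=\frac\epsilon{\sqrt{1+t}}<\frac12,\qquad H(\xi)=\frac{1-\eta\sqrt{1+\xi}}{1-\xi}.$$

By (3.10), it suffices to prove

$$(1+t)\,H(1/k)>W_k(t).\tag{3.12}$$

For $k=K$, this follows from (3.9). For $0\le\xi<1$,

$$(1-\xi)^2H'(\xi)=1-\frac{\eta(3+\xi)}{2\sqrt{1+\xi}}\ge1-2\eta>0.$$

Hence $H(1/k)\ge H(1/K)$. Also $W_k(t)\le W_K(t)$. So (3.12) holds for all $2\le k\le K$, and Lemma 3.1 applies. □

**Corollary 3.2.** *BLS is exact on $(\mathcal R(\delta),\epsilon)$ if $\delta<\delta^*$ and*

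$$\epsilon<\min\Big\{\frac{\sqrt{1-\delta}}2,\ \sqrt{\frac K{K+1}}\Big(1-\frac\delta{\delta^*}\Big)\Big\}.$$

*Proof.* For $t\le0$, (3.11) gives $M(t)/\sqrt{1+t}\ge1-\delta/\delta^*$. For $t>0$, the same bound follows from $M(t)=M(-t)+(3-1/K)t\ge(1-\delta/\delta^*)(1+t)$. □

We turn to unit columns. Let $\delta^\circ=2/3$ for $K=2$, $\delta^\circ=4/7$ for $K=3$, and $\delta^\circ=1/\sqrt K$ for $K\ge4$. Put

$$\chi_k(\tau)=\frac{1-\delta(1-\tau^2+\sqrt k\,\tau)}{\sqrt{1+\big[1-\delta(1-\tau^2+2\sqrt k\,\tau)\big]/k}}.$$

**Theorem 3.3.** *Let $0\le\delta<1$. BLS is exact on $(\mathcal R_1(\delta),\epsilon)$ if and only if $\delta<\delta^\circ$ and*

$$\epsilon<\min\Big\{\frac12,\ \sqrt{\frac{1-\delta}2},\ \min_{2\le k\le K}\ \min_{0\le\tau\le1}\chi_k(\tau)\Big\}.\tag{3.13}$$

*For $K\ge5$, these conditions are equivalent to*

$$\delta<\frac1{\sqrt K}\quad\text{and}\quad\epsilon<\min\Big\{\frac12,\ \frac{1-\sqrt K\,\delta}{\sqrt{1+1/K-2\delta/\sqrt K}}\Big\}.\tag{3.14}$$

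*Proof.* For $k=1$, we have $P=1$, and the least value of $D$ is $2(1-\delta)$. So (3.1) for $k=1$ is equivalent to the first two bounds in (3.13). Assume these bounds. For $k\ge2$, they give $P\ge2(1-\delta)>4\epsilon^2$.

Let $k\ge2$. In the basis $\mathbf 1_k/\sqrt k,\ e_{k+1}$, the block $B$ acts on $V$ as $\begin{pmatrix}\lambda&\zeta\\\zeta&1\end{pmatrix}$. The unit diagonal forces $\nu=1-(\lambda-1)/(k-1)$. The eigenvalues on $V$ lie in $[1-\delta,1+\delta]$ exactly when

$$\zeta=\delta\tau,\qquad|\lambda-1|\le\delta(1-\tau^2)\qquad\text{for some }\tau\in[-1,1].$$

In that case $|\nu-1|\le\delta$ holds automatically. Moreover,

$$N=\lambda-\sqrt k\,\zeta,\qquad D=1+(\lambda-2\sqrt k\,\zeta)/k\ge1-\delta>\epsilon^2.$$

Differentiation shows that $N-\epsilon\sqrt D$ increases in $\lambda$ and decreases in $\zeta$. Its minimum is therefore attained at a point with $\tau\in[0,1]$ and $\lambda=1-\delta(1-\tau^2)$. There $N/\sqrt D=\chi_k(\tau)$. By Lemma 3.1, exactness is equivalent to (3.13).

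The maximum of $1-\tau^2+\sqrt k\,\tau$ on $[0,1]$ is $1+k/4$ for $k\le4$ and $\sqrt k$ for $k\ge4$. Hence the right side of (3.13) is positive exactly when $\delta<\delta^\circ$. The form (3.14) is proved in Appendix A. □

The numbers $\delta^\circ$ coincide with the noiseless thresholds that Kim, Wang and Shim [7] found for orthogonal least squares. With unit columns, the two algorithms use the same correlations in their first step. It was suggested in [15] that the methods of [7] could improve the bound $1/\sqrt{K+1}$. The next example shows that, for $K\ge3$, equal column norms alone do not permit this.

**Example 3.1.** Let $k=K\ge3$. Let $B$ act on $V^\perp$ as $K/(K-1)$, and on $V$, in the basis $\mathbf 1_K/\sqrt K,\ e_{K+1}$, as

$$\frac1{K+1}\begin{pmatrix}K&\sqrt K\\\sqrt K&K+2\end{pmatrix}.$$

Every diagonal entry of $B$ equals $(K+2)/(K+1)$. The eigenvalues on $V$ are $1\pm1/\sqrt{K+1}$, and $1/(K-1)\le1/\sqrt{K+1}$. Thus $G=\operatorname{diag}\big(B,\frac{K+2}{K+1}I\big)$ has equal column norms and $\delta_{K+1}=1/\sqrt{K+1}$. Since $N=0$, BLS can fail without noise.

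### 3.4. Sharp condition for RBLS based on the RIC of $A$

For $0\le\delta<1/3$, define

$$\epsilon^*(\delta)=\min_{d\in\{1,2,\dots\}}\frac{(1-3\delta)d+2\delta}{2\sqrt{(1-\delta)d}}>0.$$

Taking $d=1$ gives $\epsilon^*(\delta)\le\sqrt{1-\delta}/2$. The factorization

$$(1-3\delta)d+2\delta-(1-\delta)\sqrt d=(\sqrt d-1)\big((1-3\delta)\sqrt d-2\delta\big)$$

shows that equality holds when $\delta\le1/(3+\sqrt2)$.

**Theorem 3.4.** (i) *Let $0\le\delta<1/3$ and $0\le\epsilon<\epsilon^*(\delta)$, and put*

$$L=\Big\lfloor\frac{\big(\sqrt{(1+\delta)K}+2\epsilon\big)^2}{1-\delta}\Big\rfloor+1.$$

*If $\delta_L\le\delta$, then RBLS recovers every binary $K$-sparse $x$ from (1.1), however ties are broken. The number of flips is at most*

$$\frac{(1+\delta)K+2\epsilon\sqrt{(1+\delta)K}}{(1-3\delta)\big(1-\epsilon/\epsilon^*(\delta)\big)}.$$

*Here $L\le2K+2\sqrt{2K}+2$, and $L\le2K$ if $\epsilon=0$.*

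(ii) *Let $0\le\delta<1$ and $\epsilon\ge0$. Suppose that an integer $1\le d\le K$ satisfies*

$$2\epsilon\sqrt{(1-\delta)d}\ge(1-3\delta)d+2\delta.\tag{3.15}$$

*Then there are a matrix with all RICs at most $\delta$, a binary signal with $d$ ones, and a noise vector with $\|w\|_2\le\epsilon$, for which RBLS returns $0$.*

*Proof.* (i) The bounds on $L$ follow from $(1+\delta)/(1-\delta)<2$ and $2\epsilon<\sqrt{1-\delta}$. Note also that $L>K$.

At any stage, let $h=x-\hat x$, let $T$ be its support, and let $d=|T|$. Then $r=Ah+w$, and $h_i=1-2\hat x_i\in\{\pm1\}$ for $i\in T$.

We first show that $d<L$ throughout. Initially $d\le K$, and each flip changes $d$ by one. If $d=L$ at some stage, the definition of $L$ gives

$$\|r\|_2\ge\sqrt{(1-\delta)L}-\epsilon>\sqrt{(1+\delta)K}+\epsilon\ge\|y\|_2.$$

This is impossible, because every flip shortens the residual.

Now let $d\ge1$ and $\lambda=\|Ah\|_2^2/d\ge1-\delta$. Extend $h/\sqrt d$ to an orthonormal basis of the vectors supported on $T$. Computing the trace of the Gram matrix on $T$ in this basis gives

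$$\sum_{i\in T}\|A_i\|_2^2\le\lambda+(d-1)(1+\delta).$$

Flipping $i\in T$ lowers $\|r\|_2^2$ by $\Delta_i=2h_iA_i^\top r-\|A_i\|_2^2$. Therefore

$$\sum_{i\in T}\Delta_i\ge(2d-1)\lambda-2\epsilon\sqrt{\lambda d}-(d-1)(1+\delta).$$

For $\lambda\ge1-\delta$, the derivative of the right side in $\lambda$ is at least $2d-1-\sqrt d/2>0$. Substituting $\lambda=1-\delta$, we obtain

$$\sum_{i\in T}\Delta_i\ge(1-3\delta)d+2\delta-2\epsilon\sqrt{(1-\delta)d}\ge\gamma d,$$

where $\gamma=(1-3\delta)(1-\epsilon/\epsilon^*(\delta))>0$. So whenever $\hat x\ne x$, the best flip lowers $\|r\|_2^2$ by at least $\gamma$, and RBLS continues.

When $\hat x=x$, any flip gives a residual of norm at least $\sqrt{1-\delta}-\epsilon>\epsilon\ge\|w\|_2$. Hence RBLS stops there. Since $\|r\|_2^2$ cannot decrease by $\gamma$ indefinitely, the algorithm reaches $x$. The total decrease is

$$\|y\|_2^2-\|w\|_2^2\le(1+\delta)K+2\epsilon\sqrt{(1+\delta)K},$$

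which gives the bound on the number of flips.

(ii) Take

$$x=\mathbf 1_d,\qquad G=(1+\delta)I-\frac{2\delta}d\,xx^\top,\qquad A=G^{1/2},\qquad w=-\frac{\epsilon Ax}{\|Ax\|_2}.$$

The eigenvalues of $G$ are $1\pm\delta$, and $Gx=(1-\delta)x$. At $\hat x=0$, flipping $i>d$ raises $\|r\|_2^2$ by $1+\delta$. Flipping $i\le d$ lowers it by

$$1-3\delta+2\delta/d-2\epsilon\sqrt{(1-\delta)/d},$$

which is at most 0 by (3.15). Thus RBLS stops at once. □

By part (ii), $\epsilon^*(\delta)$ cannot be raised once $K$ is at least the minimizing $d$. For $1/3<\delta<1$, RBLS can fail without noise once $K\ge2\delta/(3\delta-1)$.

When $\delta\le1/(3+\sqrt2)$, no algorithm has a better noise threshold under the same hypothesis. Indeed, let $A=\sqrt{1-\delta}\,I$ and $\epsilon\ge\sqrt{1-\delta}/2$. Then $y=A_1/2$ is consistent with both $x=0$ and $x=e_1$.

**Corollary 3.3.** *There is an absolute constant $C$ with the following property. Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $0<\theta<1$, and let $m\ge C\big(K\log(en/K)+\log(2/\theta)\big)$. With probability at least $1-\theta$, RBLS recovers every binary $K$-sparse signal under every noise with $\|w\|_2\le\epsilon<1/\sqrt5$, using $O\big(K/(1-\sqrt5\,\epsilon)\big)$ flips.*

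*Proof.* By [3, Theorem 9.2], there is an absolute constant $C'$ such that $\delta_s\le\delta$ with probability at least $1-\theta$ whenever $m\ge C'\delta^{-2}(s\log(en/s)+\log(2/\theta))$. Take $s=\min\{5K,n\}$ and $\delta=1/5$. Since $L\le5K$ and $\epsilon^*(1/5)=1/\sqrt5$, Theorem 3.4 applies. □

### 3.5. Comparison with existing conditions

For $\rho\ge1$ we have $f(\rho)\ge1/((2K-1)\rho)$, with strict inequality if $\rho>1$. Hence $\mu^*\ge\beta/((2K-1)\alpha)$. So Corollary 3.1 covers all parameters allowed by (1.2) or (1.4). OMP applied to normalized columns succeeds without noise under $\mu<1/(2K-1)$ [14]. By (3.3), BLS retains more than 82% of that bound without solving any least squares problem.

Since $1/\delta^*<\sqrt{K+1/4}+1/2$, Corollary 3.2 covers (1.3). For large $K$ and $\delta=\kappa/\sqrt K$ with fixed $\kappa<1$, the noise bound in (1.3) tends to $(1-\kappa)/2$. Ours tends to $\min\{1/2,1-\kappa\}$. Table 3.1 lists some noiseless thresholds.

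**Table 3.1.** Noiseless thresholds, with $\alpha/\beta=3$ in the coherence columns.

| $K$ | $\mu$ in (1.2) | $\mu$ in (1.4) | $\mu^*$ | $\delta_{K+1}$ in (1.3) | $\delta^*$ |
|---|---|---|---|---|---|
| 2 | 0.0370 | 0.1111 | 0.3090 | 0.366 | 0.593 |
| 5 | 0.0123 | 0.0370 | 0.0961 | 0.290 | 0.374 |
| 10 | 0.0058 | 0.0175 | 0.0445 | 0.232 | 0.274 |

The ratio of the two RIC thresholds tends to 1 as $K\to\infty$, and Theorem 3.2 shows that this is unavoidable for BLS. Its extremal matrices have all eigenvalues in $[1-\delta,1+\delta]$, so assuming the same bound on an RIC of higher order would not help.

RBLS does change the order of magnitude, even in terms of $\delta_{K+1}$. Cai and Zhang [1] proved that $\delta_{2s}\le3\delta_s$ for $s\ge2$. Taking $s=2\lceil K/2\rceil$ gives $\delta_{2K}\le3\delta_{K+1}$. Hence $\delta_{K+1}<1/9$ suffices for noiseless recovery with RBLS, for every $K\ge2$.

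Li and Chen [8] also give sufficient conditions of both types for a binary variant of orthogonal least squares with the same name. We have seen only their abstract and do not compare constants. For Algorithm 2.1, no guarantee for the classes of Section 3.1 can go beyond Theorems 3.1–3.3.

## 4. Conclusion and Future Research Problems

For $2\le K<n$, we have determined the worst-case coherence, RIC and noise thresholds of BLS. We have also shown that allowing removals replaces an RIC bound of order $1/\sqrt K$ by the constant $1/3$, at an order of about $2K$. This constant is sharp for RBLS as $K\to\infty$. The following problems remain.

- Our necessity results allow $m$ to be arbitrary. The thresholds for a prescribed $m\ll n$ may be larger.
- We have not optimized the order $L$ in Theorem 3.4, nor found the best constant for RBLS in terms of $\delta_{K+1}$.
- It is open whether the number of flips stays $O(K)$ uniformly as $\delta\to1/3$.

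## Appendix A. Proof of (3.14)

Let $K\ge5$. The fraction in (3.14) is $\chi_K(1)$, so (3.13) implies (3.14). Conversely, assume (3.14). Then $\delta<1/2$, and so $\sqrt{(1-\delta)/2}>1/2>\epsilon$.

For $\tau\in[0,1]$ and real $s\in[\sqrt2,\sqrt K]$, put $\lambda=1-\delta(1-\tau^2)$, $\zeta=\delta\tau$, and

$$D=1+\frac\lambda{s^2}-\frac{2\zeta}s,\qquad F(s,\tau)=\lambda-s\zeta-\epsilon\sqrt D.$$

Here $D$ is the quadratic form of $\begin{pmatrix}\lambda&\zeta\\\zeta&1\end{pmatrix}$ at $(1/s,-1)$. Thus $1/2<1-\delta\le D\le3/2$. It suffices to show that $F>0$ everywhere. By assumption, $F(\sqrt K,1)>0$.

First let $s=\sqrt K$. Since $\epsilon/\sqrt D<3/4$ and $K\ge5$,

$$\partial_\tau F=\delta\Big(2\tau-\sqrt K+\frac{\epsilon(\sqrt K-\tau)}{K\sqrt D}\Big)\le\frac\delta{20}\big(37\tau-17\sqrt K\big)\le0.$$

Hence $F(\sqrt K,\tau)>0$ for all $\tau\in[0,1]$.

Now fix $\tau$, and suppose that $F(\cdot,\tau)$ is not positive on $[\sqrt2,\sqrt K]$. Let $s<\sqrt K$ be its largest zero. At this point $\lambda-s\zeta=\epsilon\sqrt D$, and

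$$0\le\partial_sF=-\zeta+\frac{\epsilon(\lambda-s\zeta)}{s^3\sqrt D}=-\zeta+\frac{\epsilon^2}{s^3}.$$

So $s\zeta\le\epsilon^2/2\le\epsilon/4$. It follows that

$$1-\delta\le\lambda=s\zeta+\epsilon\sqrt D\le\Big(\frac14+\sqrt{\frac32}\Big)\epsilon\le\frac32\,\epsilon.$$

At $(\sqrt K,1)$ we have $D=1-\delta^2+(1/\sqrt K-\delta)^2\ge4/5$. Therefore $F(\sqrt K,1)>0$ gives

$$1>\sqrt5\,\delta+\frac{2\epsilon}{\sqrt5}\ge\sqrt5\Big(1-\frac{11}{10}\,\epsilon\Big)>\frac{9\sqrt5}{20}>1,$$

a contradiction. □
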